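# Noise-Sensitivity Phase Transition of Streaming Compressed Sensing with an Initial Estimate: Three Measurements per Change for Signals with Separated Jumps

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the reconstruction of a vector in $[0,1]^n$ that changes while it is sampled, one noisy Gaussian measurement at a time, when an estimate of its initial value is available. The signal is deterministic and undergoes at most $\rho$ entry changes per measurement, up to bursts of size $o(n)$. Every change has size at least $\alpha$, and two changes of the same entry are at least $\Delta n$ measurements apart, for fixed $0<\alpha<1$ and $0<\Delta\le1$. We prove that, in the large system limit and with decoding delay $\Delta n$, the minimax noise sensitivity has a phase transition at $\rho=1/3$. For $\rho<1/3$, a decoder based on approximate message passing (AMP) has mean squared error at most a constant times the sum of the noise variance and the initial mean squared error. The constant does not depend on the horizon, and the decoder uses $O(n^2)$ operations when the other parameters are fixed. For $\rho>1/3$, the noise sensitivity is infinite for every decoder, even with adaptive measurement vectors of bounded norm.

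## 1. Introduction

In many sampling systems the signal does not stay fixed while it is measured. A single-pixel camera [1], for example, records one inner product at a time, and the scene moves in between. The observations are then

$$y_j=a_j^Tx_j+w_j,\qquad j=1,\dots,m, \tag{1}$$

where $x_j\in\mathbb R^n$ is the signal at step $j$, and all $a_j\sim\mathcal N(0,I/n)$ and $w_j\sim\mathcal N(0,\sigma^2)$ are independent. A *change* is a pair $(i,j)$ with $x_{j,i}\ne x_{j-1,i}$. Two ratios describe the problem: the horizon $T$, with $m=\lfloor Tn\rfloor$, and the number $\rho$ of changes per measurement.

For a fixed $k$-sparse signal, the performance of compressed sensing (CS) by $\ell_1$ minimization and approximate message passing (AMP) is known precisely [2,3]. The worst-case ratio of the mean squared error (MSE) to $\sigma^2$ is called the noise sensitivity. It is finite only below a phase transition boundary, which requires about $2\log(n/k)$ measurements per nonzero entry when $k/n$ is small.

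Wang and Liang [4] extended this analysis to a decoder that also has a noisy initial estimate of the signal. One of their motivations was that a dynamic system supplies such an estimate from its previous state, and they proposed video as a direction for further work. For a whole sequence, the basic question is how many measurements per change keep the error proportional to the noise. Applying standard CS to frame differences costs the logarithmic factor above, and errors can accumulate from frame to frame.

In this paper, we determine this number for bounded signals whose changes are spread over time, are bounded below in size, and do not recur too quickly at the same entry. It is three. With more than three measurements per change, an initial estimate and a decoding delay, a polynomial-time decoder has finite noise sensitivity in the large system limit, uniformly over the signals and the horizon (Theorem 3.1). With fewer than three, no decoder has, even if it designs the measurements adaptively (Theorem 3.2). No probability law, stationarity or sparsity is assumed.

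The number three has a simple origin. The new value of an entry costs one measurement. The time of the change costs two, because displacing a jump by $\epsilon$ creates a squared error of order $\epsilon$ rather than $\epsilon^2$.

The difficulty is to reach this count efficiently, since AMP can stall at a large error unless the number of measurements per change is logarithmic (Sec. 7). We show that an accurate initial estimate prevents this. We rescale time by the precision that AMP itself has reached. In this clock the state evolution implies linear integral inequalities. An exact identity for locating a jump then excludes exponential growth of the error, after which the count $2+1$ applies.

### 1.1. Related work

Recursive recovery of sparse sequences is surveyed in [5]. The closest stability result is that of Zhan and Vaswani [6], who prove time-invariant error bounds under slow support change and lower bounds on the magnitudes of new entries. Their restricted isometry conditions require at least as many measurements per frame as the size of the whole support. The adaptive scheme of [7] has a measurement bound with both a support term and a logarithmic factor. These methods are causal and their guarantees are non-asymptotic, which ours are not. They do not identify the optimal number of measurements per change.

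Ziniel and Schniter [8] developed AMP for a Markov model of dynamic signals. AMP with general side information and its state evolution are studied in [9,10], and AMP for regression with finitely many change points in [11]. These works do not give a worst-case sampling threshold.

For static i.i.d. signals, Wu and Verdú [12] related finite noise sensitivity to the information dimension, and our converse follows their rate–distortion approach. Spatially coupled matrices allow AMP to reach that limit [13,14] through a wave that starts from a seed; see also [15]. The same picture is useful here. A change affects only later measurements, and the initial estimate acts as a seed. However, the analyses in [14,15] use a fixed prior and translation invariance, neither of which is available for our signals.

## 2. Background: Estimation of a Jump in White Noise

Let $B$ be a two-sided standard Brownian motion, and suppose that we observe

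$$dY(u)=\big(b+h\mathbf 1\{u\ge\tau\}\big)\,du+dB(u). \tag{2}$$

Given a tilt $\mu\ge0$, trial values $\hat b,\hat h$ and an interval $J$, define

$$w(v)=\exp\Big\{\mu v-\hat h\,[Y(v)-\hat bv]+\tfrac12\hat h^2v\Big\},\qquad p(u)=\frac{\int_{J\cap(-\infty,u]}w}{\int_Jw}. \tag{3}$$

With the correct trial values, $p$ is the posterior distribution function of $\tau$ under the prior $e^{\mu v}dv$ on $J$. This is the classical change point problem [16]. Its connection with exponential functionals of Brownian motion is used, for example, in [17].

Our trial values will depend on the data, so we need bounds that hold for all nearby values at once. Put

$$D_{\zeta,L}(z)=\sup\big|p(\tau+z)-\mathbf 1\{z\ge0\}\big|,$$

where the supremum is over $|\hat b-b|\le\zeta$, $|\hat h-h|\le2\zeta$ and bounded $J\supset[\tau-L,\tau+L]$. Let $D_0(z)$ be the same error for $\hat b=b$, $\hat h=h$ and $J=\mathbb R$. The laws of these variables do not depend on $b$ or $\tau$.

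**Lemma 2.1.**

(1) *If $h^2>2\mu$, then*

$$\int_{-\infty}^0e^{-\mu z}h^2\,\mathbb ED_0(z)^2dz=1-\frac{2\mu}{h^2},\qquad\int_0^\infty e^{-\mu z}h^2\,\mathbb ED_0(z)^2dz=1+\frac{2\mu}{h^2}. \tag{4}$$

(2) *As $\zeta\to0$ and $L\to\infty$, $\mathbb ED_{\zeta,L}^2\to\mathbb ED_0^2$ in $L^1$ of every bounded interval, uniformly over compact sets of $h$ with $h^2>2\mu$.*

(3) *Let $\mu=0$, $0<\alpha<1$ and $\epsilon>0$. There are $\zeta<\alpha/8$ and $L,C,c>0$ such that, for $\alpha\le|h|\le1$, the function $k_h=\mathbb E[h^2D_{\zeta,L}^2+8\zeta D_{\zeta,L}]$ satisfies*

$$k_h(z)\le Ce^{-c|z|},\qquad\int k_h\le2+\epsilon. \tag{5}$$

**Proof.** Take $\tau=0$ and $Y(0)=0$. Then

$$\log w(z)=-\hat hB(z)-\kappa_\pm|z|,\qquad\kappa_\pm=h^2/2\mp\mu+O(\zeta),$$

where $\pm$ is the sign of $z$.

(1) Let $W_-=\int_{-\infty}^0w$ and $W_+=\int_0^\infty w$. The likelihood ratio of a jump at $v$ to a jump at $0$ is $e^{-\mu v}w(v)$. By translation and a change of measure, the two integrals in (4) are $h^2\mathbb E[W_+p(0)^2]$ and $h^2\mathbb E[W_-(1-p(0))^2]$.

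Dufresne's identity [18] states that, for $\kappa>0$, the integral $\int_0^\infty e^{hB(z)-\kappa z}dz$ has the law of $2/(h^2\Gamma)$, where $\Gamma$ is a standard gamma variable of shape $2\kappa/h^2$. Thus $W_\pm=2/(h^2\Gamma_\pm)$, with independent $\Gamma_\pm$ of shapes $1\mp2\mu/h^2$.

The sum $\Gamma=\Gamma_++\Gamma_-$ has shape $2$, so $\mathbb E[1/\Gamma]=1$. It is independent of $p(0)=\Gamma_+/\Gamma$, which has mean $\frac12-\mu/h^2$. The two integrals equal $\mathbb E[2p(0)/\Gamma]$ and $\mathbb E[2(1-p(0))/\Gamma]$, which gives (4).

(2) Almost surely $B(z)=o(|z|)$. Dominated convergence in (3) therefore gives $D_{\zeta,L}(z)\to D_0(z)$, also when $h$ varies along a sequence whose limit satisfies $h^2>2\mu$. Bounded convergence and compactness give the claim.

(3) For $\zeta$ small in terms of $\alpha$, we have $|\hat h|\le2$ and $\alpha^2/4\le\kappa_\pm\le2$. Outside an event of probability $Ce^{-c|z|}$,

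$$|B(v)|\le\alpha^2|v|/32\ \text{ for all }|v|\ge|z|,\qquad\max_{[0,1]}|B|\le\alpha^2|z|/32 .$$

For $L\ge1$, bounding the denominator in (3) below by $\int_0^1w$ then gives $D_{\zeta,L}(z)\le Ce^{-\alpha^2|z|/8}$. Hence $\mathbb ED_{\zeta,L}(z)\le Ce^{-c|z|}$, with constants depending only on $\alpha$. Parts (1) and (2) now give (5). ∎

The two integrals in (4) add up to $2$ for every tilt. This fact is central in Sec. 5.

We will estimate the signal in (2) by $\hat X_u=\hat b+\hat hp(u)$. Suppose that $\hat b$ and $\hat b+\hat h$ estimate the two levels with errors $\xi_-$ and $\xi_+$ of size at most $\zeta<1/8$, that $|h|\le1$, and that $J\supset[\tau-L,\tau+L]$. The error at $u=\tau+z$ is $\hat h(p(u)-\mathbf 1\{z\ge0\})+\xi_\pm$. Its square is therefore at most

$$h^2D_{\zeta,L}(z)^2+8\zeta D_{\zeta,L}(z)+\xi_\pm^2. \tag{6}$$

## 3. Streaming CS with an Initial Estimate

Fix $\rho>0$, $0<\alpha<1$, $0<\Delta\le1$, and a sequence $1\le k_n=o(n)$. We call a deterministic sequence $x_0,\dots,x_m\in[0,1]^n$ *admissible* if the following conditions hold.

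- **(C1)** Any $l$ consecutive steps contain at most $\rho l+k_n$ changes.
- **(C2)** Every change has size at least $\alpha$.
- **(C3)** Two changes of the same entry are at least $\Delta n$ steps apart.

Condition (C1) includes the usual frame model, in which $k=o(n)$ entries change between frames and each frame receives $\lceil k/\rho\rceil$ measurements.

The decoder knows the pairs $(a_j,y_j)$ and an initial estimate $\tilde x$, independent of the $a_j$ and $w_j$, with $\|\tilde x-x_0\|_2^2\le n\sigma_s^2$. By conditioning and clipping, we may take $\tilde x$ to be a fixed point of $[0,1]^n$.

Write $\mathrm{MSE}_j=\frac1n\mathbb E\|\hat x_j-x_j\|_2^2$. We evaluate it for $1\le j\le(T-\Delta)n$, which allows a delay of $\Delta n$ steps. For $\tilde x=x_0$, the minimax noise sensitivity is

$$M^*(\rho)=\sup_{T>\Delta,\ \sigma>0}\ \limsup_{n\to\infty}\ \inf_{\hat x}\ \sup_{x\text{ admissible}}\ \max_{j\le(T-\Delta)n}\frac{\mathrm{MSE}_j}{\sigma^2}. \tag{7}$$

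**Theorem 3.1.** *Let $\rho<1/3$. There are $C,c>0$, depending only on $\rho,\alpha,\Delta$, with the following property. For each fixed $T>\Delta$, $\sigma>0$ and $\sigma_s\ge0$, there is a decoder using $O(n^2)$ arithmetic operations such that, for all large $n$, all admissible signals and all $1\le j\le(T-\Delta)n$,*

$$\mathrm{MSE}_j\le C(\sigma^2+\sigma_s^2).$$

*If $\sigma_s\le c$, then moreover*

$$\mathrm{MSE}_j\le C\big(\sigma^2+e^{-cj/n}\sigma_s^2\big). \tag{8}$$

*The decoder and the constant in $O(n^2)$ depend on $\rho,\alpha,\Delta,T,\sigma,\sigma_s$, but not on the signal.*

**Theorem 3.2.** *Let $\rho>1/3$. There are $T>\Delta$, $c>0$ and $\theta<1$ such that the following holds for each $\sigma\in(0,1]$ and all large $n$. Let $\tilde x=x_0$, and let the vectors $a_j$ be chosen in any randomized or adaptive way subject to $\|a_j\|_2\le2$. For every decoder, some admissible signal has*

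$$\max_{j\le(T-\Delta)n}\mathrm{MSE}_j\ge c\,\sigma^{2\theta}.$$

The Gaussian vectors in (1) all have norm at most $2$ with probability tending to one. Thus $M^*(\rho)$ is finite for $\rho<1/3$ and infinite for $\rho>1/3$, whatever the values of $\alpha$ and $\Delta$.

Theorem 3.1 is proved in Secs. 4–6. The proof of Theorem 3.2 is given in Appendix C.

## 4. Approximate Message Passing for Streaming Measurements

### 4.1. The Formula of the Algorithm

Assign time $j/n$ to step $j$, and divide $(0,T]$ into $K$ bins $I_k$ of length $\delta=T/K$. Let $A_k$ and $y_{[k]}$ collect the rows $a_j^T$ and the measurements in bin $k$. Starting from $x_k^0=0$ and $r_k^{-1}=0$, iterate

$$\begin{aligned}
r_k^\ell&=y_{[k]}-A_kx_k^\ell+\beta_k^\ell r_k^{\ell-1},& z_k^\ell&=x_k^\ell+\delta^{-1}A_k^Tr_k^\ell,\\
x_{k,i}^{\ell+1}&=\eta_k^\ell(z_{1,i}^\ell,\dots,z_{K,i}^\ell,\tilde x_i),\qquad&\beta_k^{\ell+1}&=\frac1{\delta n}\sum_i\partial_k\eta_k^\ell(z_{1,i}^\ell,\dots,z_{K,i}^\ell,\tilde x_i).
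\end{aligned}\tag{9}$$

The denoisers $\eta_k^\ell$ are piecewise polynomial $C^2$ functions with values in $[0,1]$ and bounded first and second derivatives. They act on the whole history of one entry.

An *AMP decoder* consists of $K$, a number of iterations and the denoisers, all independent of $n$. It outputs the last iterate of bin $k$ at every step of that bin, and it uses $O(n^2)$ operations.

### 4.2. State Evolution

Entry $i$ of an admissible signal defines a step function $X_t=x_{\lfloor nt\rfloor,i}$ and a number $\tilde X=\tilde x_i$. The jumps have size at least $\alpha$ and are at least $\Delta$ apart. When parametrized by the number of jumps, their times in $[0,T]$ and the levels, such pairs $(X,\tilde X)$ form a compact space.

Let $\mathcal P$ be the set of laws on this space for which the expected number of jumps in every interval $I$ is at most $\rho|I|$, and $\mathbb E(\tilde X-X_0)^2\le\sigma_s^2$. This set is weakly compact. By (C1), it contains every limit of the empirical laws of the entries. Under $P\in\mathcal P$ there is almost surely no jump at a given time. Also, $t\mapsto\mathbb E(X_t-\hat X)^2$ is $\rho$-Lipschitz for any random variable $\hat X\in[0,1]$.

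For $P\in\mathcal P$, put $E^0(t)=\mathbb EX_t^2$ and

$$Z_k^\ell=\bar X_k+\sqrt{(\sigma^2+\bar E_k^\ell)/\delta}\;N_k,\qquad E^{\ell+1}(t)=\mathbb E\big(X_t-\eta_k^\ell(Z^\ell,\tilde X)\big)^2\quad(t\in I_k). \tag{10}$$

Bars denote averages over $I_k$, and the $N_k$ are independent standard Gaussian variables, independent of $(X,\tilde X)$.

**Proposition 4.1.** *Fix an AMP decoder with $\ell$ iterations. If the empirical laws converge to $P$, then*

$$\max_j\Big|\tfrac1n\|\hat x_j-x_j\|_2^2-E^\ell(j/n)\Big|\to0$$

*in probability. This remains true if a deterministic set of $o(n)$ measurements is omitted. The function $E^\ell$ depends continuously on $P\in\mathcal P$ in the supremum norm.*

**Proof.** See Appendix A. ∎

We now refine the bins and optimize the denoisers. For a positive function $g$, let $\mathrm{mmse}[g](t)$ be the minimum MSE in estimating $X_t$ from $\tilde X$ and the whole observation

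$$dS_t=X_t\,dt+\sqrt{g(t)}\,dW_t,\qquad0\le t\le T, \tag{11}$$

where $W$ is an independent Brownian motion. Set $e^0(t)=\mathbb EX_t^2$ and $e^{\ell+1}=\mathrm{mmse}[\sigma^2+e^\ell]$.

**Proposition 4.2.** *The functions $e^\ell$ decrease uniformly to a function $e_P$ satisfying*

$$e_P=\mathrm{mmse}[\sigma^2+e_P]. \tag{12}$$

*Every AMP decoder has $E^\ell\ge e_P$. For each $\epsilon>0$, some AMP decoder has final error $E^\ell\le e_P+\epsilon$.*

**Proof.** We have $e^1\le e^0$, and $\mathrm{mmse}[g]$ is increasing in $g$. The sequence therefore decreases. It converges uniformly because its terms are $\rho$-Lipschitz.

Consider two observations in unit white noise, with drifts $f(t,X)$ and $f'(t,X)$. By Pinsker's inequality, the joint laws of $X$, $\tilde X$ and the observation differ in total variation by at most $\frac12(\mathbb E\int(f-f')^2)^{1/2}$. The minimum MSEs of a $[0,1]$-valued variable differ by no more than this. Applying this to the drifts $X_t/\sqrt{\sigma^2+e^\ell(t)}$ gives (12).

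The vector $Z^\ell$ is obtained by averaging (11) over the bins, with $g=\sigma^2+E^\ell$. Induction gives $E^\ell\ge e^\ell$.

Finally, suppose that denoisers have been chosen so that $E^\ell\to e^\ell$ uniformly as $K\to\infty$. The vector $Z^\ell$ is sufficient for the observation whose drift on $I_k$ is $\bar X_k/(\sigma^2+\bar E_k^\ell)^{1/2}$. This drift converges in mean square to $X_t/(\sigma^2+e^\ell(t))^{1/2}$. So the minimum MSE of $X_t$ given $(Z^\ell,\tilde X)$ converges uniformly to $e^{\ell+1}(t)$.

Choose $\eta_k^\ell$ within $1/K$, in $L^2$, of the conditional mean of $X_{k\delta}$. The Lipschitz property gives $E^{\ell+1}\to e^{\ell+1}$ uniformly. Taking first $\ell$ and then $K$ large proves the last claim. ∎

## 5. Noise Sensitivity Analysis

Throughout this section $\rho<1/3$. Constants do not depend on $T,\sigma,\sigma_s$ or $P$.

**Proposition 5.1.** *There are $C,c>0$ such that, if $\sigma_s\le c$, then every $P\in\mathcal P$ satisfies*

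$$e_P(t)\le C(\sigma^2+e^{-ct}\sigma_s^2),\qquad0\le t\le T-\Delta .$$

Write $g=\sigma^2+e_P$. We first show that $g$ grows by at most a constant factor over a short time. We then show that it contracts over a long time.

### 5.1. The Information Clock

Fix $t_0\le T-\Delta$ with $\gamma:=g(t_0)\le1$, and consider the *window* $(t_0,t_0+\Delta]$. It contains at most one jump of $X$. Let $b=X_{t_0}$, and let $\hat b$ be its conditional mean given $\tilde X$ and (11). By (12), $\mathbb E(\hat b-b)^2\le\gamma$.

Add independent noise to (11) in the window, so that its variance becomes $G=g+\gamma$. Use the clock

$$u=\int_{t_0}^t\frac{dt'}{G(t')}\in[0,N].$$

After division by $G$, the observation takes the form (2). The Brownian motion is independent of $X$, although not of $\hat b$. The position $\tau$ and the height $h$ of the jump are now random. We set $\tau=\infty$ if there is no jump, and kernels evaluated at $u-\tau$ are then zero.

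Regard $X$ and $G$ as functions of $u$, and let $H(u)=\gamma+\int_0^uG=\gamma+t-t_0$. Then

$$\mathbb P(\tau\in du)\le\rho G(u)\,du,\qquad\mathbb P(\tau\le u)\le H(u),\qquad H(N)\ge\Delta. \tag{13}$$

By (12) and $\sigma^2\le\gamma$, every estimator built from $\hat b$ and $Y$ satisfies

$$G(u)\le2\gamma+\mathbb E(\hat X_u-X_u)^2. \tag{14}$$

Thus $G$ bounds the density of jumps, and the errors caused by the jumps bound $G$. The choice $\hat X_u=\hat b$ gives $G\le3\gamma+\rho(H-\gamma)$. Hence

$$G\le\min(3,3H),\qquad H(v)\le e^{3(v-u)}H(u)\quad(u\le v). \tag{15}$$

### 5.2. Exclusion of Exponential Growth

Call $\mu>0$ a *growth rate* if there is a constant $C_\mu$ such that

$$H(v)\le C_\mu e^{\mu(v-u)}H(u),\qquad0\le u\le v\le N, \tag{16}$$

in every window, for all $T,\sigma,\sigma_s$ and $P$. By (15), $3$ is a growth rate.

**Lemma 5.2.** *Suppose that $1.1\mu$ is a growth rate, and let $\epsilon>0$. There are constants $C,L,M$ and functions $0\le q_h\le2$, vanishing on $(-\infty,-L)$, such that $\int e^{-\mu z}q_h(z)\,dz\le2.8$ and, in every window,*

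$$G(u)\le C\gamma+\epsilon H(u)+\mathbb E\,q_h(u-\tau),\qquad0\le u\le N-M. \tag{17}$$

**Proof.** See Appendix B.1. ∎

The reason is as follows. A jump with $h^2>2\mu$ can be detected, and its weighted cost is $2$ by (4). A smaller jump can be ignored, at weighted cost $h^2/\mu\le2$. The constant $2.8$ leaves a margin between the two cases.

**Lemma 5.3.** *Every $\mu>0$ is a growth rate.*

**Proof.** Suppose that the infimum $\mu$ of the growth rates is positive. Apply Lemma 5.2 with $\epsilon=\mu(1-3\rho)/2$. Choose $\kappa>0$ with $2.8e^{\kappa L}\le3$, so that $\int e^{-\mu'z}q_h\le3$ for all $\mu'\in[\mu,\mu+\kappa]$. For such $\mu'$ and $u\in[0,N]$, set

$$\mathcal G=\int_u^Ne^{-\mu'(v-u)}G(v)\,dv,\qquad\mathcal H=\int_u^Ne^{-\mu'(v-u)}H(v)\,dv .$$

Integration by parts gives $\mathcal H\le(H(u)+\mathcal G)/\mu$.

Integrate (17) against the same weight, using $G\le3H(N)$ on the last $M$ units. By (13), the jumps with $\tau\le u$ contribute at most $CH(u)$, and those with $\tau>u$ contribute at most $3\rho\,\mathcal G$. Therefore

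$$\mathcal G\le CH(u)+\tfrac12(1+3\rho)\,\mathcal G+Ce^{-\mu'(N-u)}H(N).$$

It follows that

$$\mathcal H\le C_1\big[H(u)+e^{-\mu'(N-u)}H(N)\big],$$

where $C_1\ge1/\mu$ does not depend on $\mu'$.

Now fix $\mu'\in(\mu,\mu+\kappa]$ with $\mu''=\mu'-1/(2C_1)<\mu$. Since $(\mu+\mu')/2$ is a growth rate, there is $M'\ge1$ such that the second term in the bracket is at most the first whenever $u\le N-M'$. On this range, the function $\Lambda(u)=\int_u^Ne^{-\mu'v}H(v)\,dv$ satisfies

$$\Lambda(u)\le2C_1e^{-\mu'u}H(u)=-2C_1\Lambda'(u).$$

As $H$ is increasing, for $u\le v\le N-M'$ we obtain

$$e^{-\mu'(v+1)}H(v)\le\Lambda(v)\le e^{-(v-u)/(2C_1)}\cdot2C_1e^{-\mu'u}H(u).$$

This is (16) with exponent $\mu''>0$. By (15), the last $M'$ units cost only a constant factor. So $\mu''<\mu$ is a growth rate, which is a contradiction. ∎

### 5.3. Growth over a Short Time

We now count the cost of the new level as well as that of the jump time. Fix $\epsilon>0$ with $\rho(3+3\epsilon)<1$, and take $k_h$ from Lemma 2.1(3).

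**Lemma 5.4.** *In every window and for all $0\le u<N$,*

$$G(u)\le C\gamma+Ce^{-c(N-u)}+\mathbb E\,k_h(u-\tau)+(1+\epsilon)\,\mathbb E\frac{\mathbf 1\{\tau\le u\}}{N-\tau}. \tag{18}$$

**Proof.** See Appendix B.2. ∎

**Lemma 5.5.** *There are $C,c>0$ such that $g(t)\le Cg(t_0)$ whenever $t_0\le T-\Delta$ and $t_0\le t\le t_0+c$.*

**Proof.** Since $g(t)\le g(t_0)+1$, we may assume that $\gamma=g(t_0)$ is below a small constant. Then $N$ is large, because $\Delta\le H(N)\le\gamma e^{3N}$.

By (5), we can choose $\nu>0$ so that $\int e^{\nu|z|}k_h\le2+2\epsilon$. We also take $\nu$ smaller than the constants $c$ in (5) and (18).

Fix $u$, and integrate (18) against $\phi(v)=\min(1,e^{-\nu(v-u)})$. This function is nonincreasing, and $\phi(v)\le e^{\nu|v-\tau|}\phi(\tau)$. A jump at $\tau$ therefore contributes at most $(3+3\epsilon)\phi(\tau)$ to the last two terms. By (13),

$$\int\phi G\le C\gamma N+Ce^{-\nu(N-u)}+\rho(3+3\epsilon)\int\phi G .$$

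The last term can be absorbed on the left, and $H(u)\le\gamma+\int\phi G$. Lemma 5.3, with the rate $\nu/2$, gives a lower bound on $H(u)$. Together,

$$c\,e^{-\nu(N-u)/2}\le H(u)\le C\gamma N+Ce^{-\nu(N-u)} .$$

Taking $N-u$ equal to a large constant shows that $N\ge c/\gamma$.

For $v\le3N/4$, the second and fourth terms of (18) are $O(1/N)=O(\gamma)$. Hence

$$G(v)\le C\gamma+\mathbb E\,k_h(v-\tau),\qquad v\le3N/4. \tag{19}$$

Let $u\le N/2$ and $\psi(v)=e^{-\nu|v-u|}$. Integrating (19) against $\psi$, and using $G\le3$ beyond $3N/4$, gives

$$\int\psi G\le C\gamma+Ce^{-\nu N/4}+\rho(2+2\epsilon)\int\psi G .$$

So $\int\psi G\le C\gamma$. Since $k_h(u-\tau)\le C\psi(\tau)$, Eqs. (13) and (19) give $G(u)\le C\gamma$. Finally, $G\ge\gamma$, so the clock interval $[0,N/2]$ covers a real time of at least $\gamma N/2\ge c/2$. ∎

### 5.4. Contraction over a Long Time

**Lemma 5.6.** *There are $L_0>3$, $C_2>2$ and $\gamma_*>0$ with the following property. If $C_2\sigma^2\le\gamma\le\gamma_*$, $g(t_0)\le\gamma$ and $t_0+L_0\le T-\Delta$, then $g(t)\le\gamma/2$ for some $t\in[t_0+1,t_0+L_0]$.*

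**Proof.** Choose $L_0$ and $C_2$ so that

$$(L_0-3)(1-2/C_2)>(3+\epsilon)\rho L_0+2 .$$

Let $I=[t_0+1,t_0+L_0]$ and $I'=[t_0+2,t_0+L_0-1]$. If the conclusion fails, repeated use of Lemma 5.5 gives $\gamma/2\le g\le C\gamma$ on $I$.

In the clock $du=dt/g$, the interval $I$ then has length $N$ of order $1/\gamma$. Distinct jumps are at least $cN$ apart, and $I'$ is at distance at least $cN$ from the ends of $I$. In this situation Appendix B.3 constructs an estimator such that, for each path with $K_0$ jumps in $I$,

$$\mathbb E\int_{I'}(\hat X_u-X_u)^2du\le(3+\epsilon)K_0+2, \tag{20}$$

provided that $\gamma_*$ is small. Since $\mathbb EK_0\le\rho L_0$, Eq. (12) yields

$$(3+\epsilon)\rho L_0+2\ge\int_{I'}\frac{e_P}{g}\,dt=\int_{I'}\Big(1-\frac{\sigma^2}{g}\Big)dt\ge(L_0-3)(1-2/C_2).$$

This contradicts the choice of $L_0$ and $C_2$. ∎

**Proof of Proposition 5.1.** Assume $\sigma_s^2\le\gamma_*/2$. If $C_2\sigma^2>\gamma_*/2$, the claim follows from $e_P\le1$.

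Otherwise put $\gamma_k=C_2\sigma^2+2^{-k}\sigma_s^2$ and $t_0=0$. Then $g(0)\le\sigma^2+\sigma_s^2\le\gamma_0$. As long as $t_k+L_0\le T-\Delta$, Lemma 5.6 gives a time $t_{k+1}\in[t_k+1,t_k+L_0]$ with $g(t_{k+1})\le\gamma_{k+1}$.

Every $t\le T-\Delta$ lies in some $[t_k,t_k+L_0]$, and then $k\ge t/L_0-1$. Lemma 5.5 gives $g(t)\le C\gamma_k$, as required. ∎

## 6. A Decoder That Does Not Know the Signal Law

The denoisers in Proposition 4.2 depend on $P$. We remove this dependence by choosing among finitely many decoders with held-out measurements.

**Proof of Theorem 3.1.** Estimates in $[0,1]^n$ have MSE at most $1$, so it suffices to prove (8).

Let $F(t)$ be the bound in Proposition 5.1. For each AMP decoder, consider the set of $P\in\mathcal P$ for which its final error satisfies

$$\sup_{t\le T-\Delta}\big(E^\ell(t)-F(t)\big)<\sigma^2 .$$

These sets are open by Proposition 4.1, and they cover $\mathcal P$ by Propositions 4.2 and 5.1. By compactness, finitely many decoders suffice.

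Hold out every $\lceil\sqrt n\rceil$-th measurement, and run all these decoders on the remaining ones. Fix a common refinement of their bins into cells of length at most $\sigma^2$. In each cell, output the candidate $\hat x$ that minimizes the average of $(y_j-a_j^T\hat x)^2$ over the held-out steps of the cell. The total cost is $O(n^2)$.

Given the candidates, the residuals of $\hat x$ are independent centered Gaussian variables with variances $\sigma^2+\frac1n\|x_j-\hat x\|_2^2$. Each cell has order $\sqrt n$ of them, so the averages concentrate. By (C1), the loss $\frac1n\|x_j-\hat x\|_2^2$ varies by at most $\rho\sigma^2+o(1)$ within a cell. Thus, at every step, the selected candidate has loss within $2\rho\sigma^2+o_{\mathbb P}(1)$ of the best one.

Every sequence of admissible signals and initial estimates has a subsequence whose empirical laws converge to some $P\in\mathcal P$. Along it, Proposition 4.1 and bounded convergence give

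$$\mathrm{MSE}_j\le F(j/n)+2\sigma^2+o(1),$$

uniformly in $j\le(T-\Delta)n$. Hence $\mathrm{MSE}_j\le F(j/n)+3\sigma^2$ for all admissible signals once $n$ is large. ∎

## 7. Examples

Three examples show the roles of the initial estimate and of conditions (C2) and (C3). In all of them $\rho<1/3$ and $T=2$. The first two use a standard second moment bound.

**Proposition 7.1.** *Let $\tilde X=0$ and $v(t)=\mathbb EX_t^2$. Suppose that $\mathbb P(X\equiv0)\ge1/3$, that $\int2X_t^2/v(t)\,dt\le\lambda$ almost surely, and that $(\mathbb EX_t)^2\le e^{-\lambda}v(t)/6$ for all $t$. Then $e_P\ge v/2$ for every $\sigma>0$.*

**Proof.** Suppose that $e^\ell\ge v/2$, as is true for $\ell=0$, and take $g=\sigma^2+e^\ell$ in (11). The likelihood ratio of $S$ to pure noise is at least $1/3$. With $X'$ an independent copy of $X$, Bayes' formula gives

$$\mathbb E\big(\mathbb E[X_t\mid S]\big)^2\le3\,\mathbb E\Big[X_tX_t'\exp\int\frac{XX'}{g}\Big]\le3e^\lambda(\mathbb EX_t)^2\le v(t)/2 .$$

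Hence $e^{\ell+1}\ge v/2$. ∎

### 7.1. No Initial Estimate

Let $X$ have at most one pulse, of height $1$ and length $\Delta$, whose starting time has density $\rho/2$ on $[-\Delta,2]$. The jump rate is $\rho$. We have $\mathbb EX_t=v(t)=\rho\Delta/2$, and we can take $\lambda=4/\rho$. Proposition 7.1 applies if $\Delta\le e^{-4/\rho}$.

By Proposition 4.2, every AMP decoder without side information then loses half of the signal energy, however small the noise. It needs more than $\frac14\log(1/\Delta)$ measurements per change. With an exact initial frame, any number above three suffices.

### 7.2. Arbitrarily Small Changes

Drop (C2). Let $X$ start at $0$, so that $\tilde X=0$ is exact. Let it have at most one jump, at a time $\tau$ of density $\rho$ on $[0,2]$, with height $(\tau/2)^r$ for some $r\ge1$. Then

$$v(t)=\frac{2\rho\,(t/2)^{2r+1}}{2r+1},\qquad\frac{(\mathbb EX_t)^2}{v(t)}\le\frac{2\rho(2r+1)}{(r+1)^2},$$

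and we can take $\lambda=3/\rho$. The proofs of Propositions 4.2 and 7.1 do not use (C2), so both apply for large $r$. At every rate $\rho$, changes of rapidly growing size can thus mask one another from AMP.

### 7.3. Arbitrarily Short Pulses

Drop (C3), and let $k=\lfloor\varepsilon n\rfloor$. In independent cycles of about $2k/\rho$ steps, raise a uniformly random set of $k$ entries from $0$ to $1$, one at a time, and then lower them again.

Suppose that $\mathrm{MSE}_j\le\varepsilon/100$ for all $j\le n$. Rounding at the peak of a cycle recovers its set with at most $\varepsilon n/25$ expected errors. For small $\varepsilon$, this requires at least $\frac k2\log(1/\varepsilon)$ nats per cycle, and at least $\frac{\rho n}8\log(1/\varepsilon)$ nats in total. The Gaussian measurements carry at most $n\log(1+\varepsilon/\sigma^2)$ nats.

For any fixed value of $\varepsilon/\sigma^2$, this is a contradiction as $\sigma\to0$. Without (C3), the noise sensitivity (7) is therefore infinite at every $\rho>0$.

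## 8. Conclusions and Future Work

For bounded signals satisfying (C1)–(C3), streaming CS with an initial estimate and a decoding delay has a noise-sensitivity phase transition at three measurements per change. Above this number, ordinary Gaussian measurements and an AMP-based decoder give a worst-case error bound that does not grow with the horizon. Below it, neither adaptive measurements nor unlimited computation gives finite noise sensitivity.

Several questions remain. We have not treated $\rho=1/3$ or computed the value of $M^*(\rho)$. The limit $n\to\infty$ is taken at fixed $\sigma$ and $T$, and the list of decoders in Sec. 6 comes from compactness, so we have no useful bound on how the running time depends on these parameters. An explicit decoder working on a sliding window would be valuable. It is also open whether the example in Sec. 7.2 is hard for all efficient algorithms.

## Appendix A. Proof of Proposition 4.1

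We use the state evolution theorem for matrix-valued AMP [19, Theorem 1 and Sec. 3.5]. The version in [20, Theorem 1 and Sec. 3.3] does not require nonsingular covariances. The statement we need is as follows.

Let $A$ have i.i.d. $\mathcal N(0,1/n)$ entries. Its rows are split into finitely many classes with sizes asymptotically proportional to $n$, and row $j$ carries the noise $w_j$. Column $i$ carries a bounded deterministic vector $c_i$, and the empirical law of these vectors converges. Consider the iteration

$$\begin{aligned}U^\ell&=AQ^\ell-R^{\ell-1}\mathsf B_\ell^T,&R^\ell&=\varphi(U^\ell,w),\\V^\ell&=A^TR^\ell-Q^\ell\mathsf D_\ell^T,\qquad&Q^{\ell+1}&=f_\ell(V^\ell,c),\end{aligned}\tag{21}$$

with $R^{-1}=0$ and a fixed number of columns in each iterate. The functions $f_\ell$ and $\varphi$ are $C^1$ and Lipschitz and act row by row, and $\varphi$ may depend on the class. Row $i$ of $Q^0$ is a Lipschitz function of $c_i$. The matrices $\mathsf B_{\ell+1}$ and $\mathsf D_\ell$ are $1/n$ times the sums of the row Jacobians of $f_\ell$ and $\varphi$.

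Then empirical averages of pseudo-Lipschitz functions of $(U_j^\ell,w_j)$ over a class, and of $(V_i^\ell,c_i)$, converge in probability. In the limits, $U^\ell$ and $V^\ell$ are centered Gaussian vectors independent of $w$ and $c$, with covariances $\lim(Q^\ell)^TQ^\ell/n$ and $\lim(R^\ell)^TR^\ell/n$.

Split each bin into $s$ equal sub-bins, and first suppose that the signal equals a constant vector $x^{(l)}$ on sub-bin $l$. Let $k(l)$ be the bin containing it, and let $\bar x_k$ be the bin averages. Take the sub-bins as classes, $c_i=((x_i^{(l)})_l,\tilde x_i)$ and $Q^0=(x^{(l)})_l$. Set

$$f_\ell(V,c)_l=x^{(l)}-\eta_{k(l)}^\ell(\bar x+V,\tilde x),\qquad\varphi(U,w)_k=\delta^{-1}\mathbf 1\{k=k(l)\}(U_l+w)\ \text{ in class }l .$$

Then $(\mathsf D_\ell)_{kl}\to\mathbf 1\{k=k(l)\}/s$. With this limiting value, the substitutions $r_j=U_{j,l}+w_j$ and $z_k=\bar x_k+V_k$ turn (21) into (9). The columns of $R^\ell$ have disjoint supports. So the covariance of $V^\ell$ is diagonal, with entries $(\sigma^2+\bar E_k^\ell)/\delta$. This gives (10) for such signals.

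With probability tending to one, $\|A\|$ and $\|y\|_2/\sqrt n$ are bounded. The normalized iterates are then Lipschitz in the coefficients, which justifies the use of the limit of $\mathsf D_\ell$. They are also Lipschitz in $y/\sqrt n$, with a constant independent of $n$ and $s$.

For a general admissible signal, freeze it at the right endpoint of each sub-bin. By (C1), this perturbs $y/\sqrt n$ by $O(1/s)+o(1)$ in mean square. Letting $n\to\infty$ and then $s\to\infty$ proves convergence at each time. Condition (C1) makes it uniform within each bin. Omitting $o(n)$ rows does not change the class proportions.

Finally, the bin averages and the value at a fixed time are $P$-almost surely continuous functions of the path. Induction in (10) shows that $E^\ell(t)$ is continuous in $P$. The Lipschitz property in each bin makes the continuity uniform in $t$. ∎

## Appendix B. The Estimators of Section 5

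All estimators are clipped to $[0,1]$. An exceptional event thus costs at most its probability at each time. In B.1 and B.2, the event $|\hat b-b|>\zeta$ costs at most $\gamma/\zeta^2$, and we work on its complement.

### B.1. Proof of Lemma 5.2

We choose a large integer $L$, then a small $\zeta\le0.01\sqrt\mu$, and then a large $M>2L$. For $u<M$, Eq. (15) gives $G(u)\le C\gamma$. For $M\le u\le N-M$, set

$$\hat h=\frac{Y(u+M)-Y(u+L)}{M-L}-\hat b .$$

Let $\chi=1$ if $\hat h^2\ge2.3\mu$ and

$$|Y(u+k)-Y(u)-k\hat b|\ge k\sqrt{2.3\mu}\quad\text{for all integers }L\le k\le N-u,$$

and let $\chi=0$ otherwise. The estimator is $\hat X_u=\hat b+\chi\hat hp(u)$, with tilt $\mu$ and $J=[u-M,u+M]$. There are three exceptional events.

*(a) $\tau>u+L$ and $\chi=1$.* Take $k=\lfloor\min(\tau,N)-u\rfloor\ge L$. The event requires $|B(u+k)-B(u)|\ge1.5k\sqrt\mu$, which has conditional probability at most $2e^{-1.125\mu k}$. By (13), $\mathbb P(\min(\tau,N)\le v)\le H(v)/\Delta$ for all $v\le N$. So each value of $k$ has probability at most $Ce^{1.1\mu k}H(u)$. The total is at most $Ce^{-0.025\mu L}H(u)$.

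*(b) $\tau\le u+L$ and $|\hat h-h|>2\zeta$.* The noise average in $\hat h$ must exceed $\zeta$ in absolute value. The probability is at most $Ce^{1.1\mu L-\zeta^2(M-L)/2}H(u)$.

*(c) $\tau\le u$, $h^2\ge2.5\mu$, $|\hat h-h|\le2\zeta$ and $\chi=0$.* This requires $|B(u+k)-B(u)|\ge0.05k\sqrt\mu$ for some $k\ge L$. The probability is at most $Ce^{-\mu L/800}H(u)$.

The constants $C$ here do not depend on $L$, $\zeta$ or $M$. Outside these events,

$$(\hat X_u-X_u)^2\le202(\hat b-b)^2+808\zeta^2\mathbf 1\{\tau\le u+L\}+1.01h^2\big(\chi p(u)-\mathbf 1\{\tau\le u\}\big)^2 .$$

The first term has mean at most $202\gamma$. The second has mean at most $C\zeta^2e^{1.1\mu L}H(u)$. With the stated order of choices, this term and the events (a)–(c) cost at most $\epsilon H(u)$ in total.

Outside these events we also have $\chi=0$ whenever $h^2<2.1\mu$. The last term therefore contributes at most $\mathbb Eq_h(u-\tau)$, where

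$$\frac{q_h(z)}{1.01}=\begin{cases}1,&z>L,\\h^2,&0\le z\le L,\ h^2<2.5\mu,\\h^2\,\mathbb ED_{\zeta,M-L}(z)^2,&0\le z\le L,\ h^2\ge2.5\mu,\\h^2\,\mathbb ED_{\zeta,M-L}(z)^2,&-L\le z<0,\ h^2\ge2.1\mu,\\0,&\text{otherwise.}\end{cases}$$

By Lemma 2.1(1) and (2), as $\zeta\to0$ and $M\to\infty$,

$$\int e^{-\mu z}q_h(z)\,dz\le1.01\big[\max(2,\ 2.5+0.2)+e^{-\mu L}/\mu\big]+o(1),$$

uniformly in $h$. This is at most $2.8$ for suitable choices. Eq. (14) now gives (17). ∎

### B.2. Proof of Lemma 5.4

Take $\zeta$ and $L$ from Lemma 2.1(3), and let $\theta<1$ be close to $1$. Define tails $T_l=[N-N\theta^l,N]$ and blocks $Q_l=T_l\setminus T_{l+1}$ for $l\ge0$. Suppose that $u\in Q_i$. We may assume $N-u\ge L/\theta^3$, since otherwise (18) follows from $G\le3$.

Discard the event $\tau<L$, whose probability is at most $H(L)\le C\gamma$. Discard also the event that the noise average over some $Q_l$ or $T_l$ with $l\le i+3$ exceeds $\zeta$ in absolute value. These intervals have length at least $(1-\theta)\theta^{l-i}(N-u)$, so this event has probability at most $Ce^{-c(N-u)}$.

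Let $\hat l$ be the first $l\le i+2$ for which the average of $dY$ over $Q_l$ differs from $\hat b$ by more than $\alpha/2$. Since $\zeta<\alpha/8$, a block entirely before the jump fails this test, and a block entirely after it passes.

If there is no such $l$, then $\tau>u$, and we output $\hat b$. Otherwise let $\hat b+\hat h$ be the average of $dY$ over $T_{\hat l+1}$. We output $\hat b+\hat hp(u)$, with tilt $0$ and $J=[0,N]$.

In the second case $\tau\in Q_l$ for some $l\le i+2$, and $\hat l\in\{l,l+1\}$. So $N-\tau\ge L$, both level errors are at most $\zeta$, and (6) applies. Moreover, $\xi_+$ is one of the noise averages $\xi_1,\xi_2$ over $T_{l+1},T_{l+2}$. Given $X$,

$$\mathbb E\xi_1^2\le\frac1{\theta(N-\tau)},\qquad\mathbb E(\xi_2-\xi_1)^2=(1/\theta-1)\,\mathbb E\xi_1^2 .$$

Hence $\mathbb E\max(\xi_1^2,\xi_2^2)\le(1+\epsilon)/(N-\tau)$ for $\theta$ close to $1$. Taking expectations in (6) and using (14) proves (18). ∎

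### B.3. Proof of Eq. (20)

Fix the path $X$, and take $\zeta$ and $L$ from Lemma 2.1(3). All $o(1)$ terms are uniform as $N\to\infty$.

Cut $I$ into $\lceil\sqrt N\rceil$ blocks of equal clock length. All block noise averages are at most $\zeta$ in absolute value, except on an event of probability at most $CNe^{-c\sqrt N}$. That event contributes $o(1)$ to (20), and we work on its complement.

Flag an interior block if the averages of $dY$ over its two neighbors differ by more than $\alpha/2$. Every interior block containing a jump is flagged. Every flagged block contains a jump or is adjacent to a block that does.

Remove the flagged blocks, their neighbors and the two extreme blocks. The remaining runs contain no jump. On each run, estimate $X$ by the average of $dY$.

A removed interval $J$ that meets $I'$ has at most five blocks. It contains exactly one jump $\tau$, and it contains $[\tau-L,\tau+L]$ for large $N$. On $J$, use $\hat b+\hat hp(u)$ with tilt $0$, taking the two levels from the adjacent runs. By (5) and (6), the integrated risk is at most $(2+\epsilon)K_0+o(1)$ plus the integrated squared level errors.

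Each constant segment of $X$ that meets $I'$ has clock length $l\ge cN$ inside $I$. Its run is obtained by deleting at most three blocks at each end. There are boundedly many possible runs, and the noise average over each differs from that over the full segment by a variable of variance $o(1/l)$. The level error thus has mean square at most $(1+o(1))/l$, and it contributes at most $1+o(1)$.

There are at most $K_0+1\le L_0/\Delta+2$ segments. The total is at most $(3+\epsilon)K_0+1+o(1)$, which proves (20). ∎

## Appendix C. Proof of Theorem 3.2

**A random admissible signal.** Fix $\rho'\in(1/3,1/2)$ with $\rho'\le\rho$. Let $x_0=0$, and let the $k$th change occur at step $\lceil k/\rho'\rceil$. Take two disjoint groups of $n'=\lfloor n/2\rfloor$ entries, and divide the changes into rounds of size $n'$.

In odd rounds the entries of the first group change, in a uniformly random order. In even rounds the second group does the same. The successive values of an entry are uniform on $[\frac{1+\alpha}2,1]$ and $[0,\frac{1-\alpha}2]$ alternately. All choices are independent. For large $n$, a round lasts between $n$ and $3n/2$ steps, so the signal is admissible.

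Let $\mathcal I$ be the mutual information between the signal and all the data.

**Upper bound on $\mathcal I$.** Let $\Sigma_j$ be the covariance of $x_j$ given the earlier data and $a_j$, and put $V_j=a_j^T\Sigma_ja_j$. Even a linear update based on $y_j$ reduces the conditional squared error of $x_j$ by

$$\frac{\|\Sigma_ja_j\|_2^2}{V_j+\sigma^2}\ge\frac{V_j^2}{4(V_j+\sigma^2)}\ge\frac{V_j-\sigma^2}4 .$$

The error of the optimal causal estimate starts at zero and stays nonnegative. Each of the at most $m$ changes raises it by at most $1$. Hence $\sum_j\mathbb EV_j\le m(4+\sigma^2)$. The chain rule, the Gaussian entropy bound and Jensen's inequality give

$$\mathcal I\le\frac12\sum_j\mathbb E\log\Big(1+\frac{V_j}{\sigma^2}\Big)\le\frac{Tn}2\log\frac6{\sigma^2}. \tag{22}$$

**Lower bound on $\mathcal I$.** Suppose that $\mathrm{MSE}_j\le D$ for all admissible signals and all $j\le(T-\Delta)n$. Consider the changes in those rounds whose following round ends by step $(T-\Delta)n$. For large $n$, their number is $K\ge\rho'(T-5)n$.

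A new value stays constant throughout the following round. Averaging $\hat x_{j,i}$ over that round estimates these $K$ values with average mean squared error at most $3D$. By the Gaussian entropy bound, the data carry at least $K(\frac12\log\frac1D-C)$ nats about them.

Estimate the time of a change by counting the steps of its round at which $\hat x_{j,i}$ lies on the old side of $1/2$. Each misclassified step has squared error at least $\alpha^2/4$. So the average mean absolute error of the times is at most $CnD$.

An integer variable with mean absolute value $\lambda$ has entropy at most $\log(1+\lambda)+C$. The orders have entropy $\log n'!$ per round. The data therefore carry at least $K(\log\frac1{D+1/n}-C)$ nats about the times.

The values and the times are independent, so

$$\mathcal I\ge K\Big(\frac32\log\frac1{D+1/n}-C\Big). \tag{23}$$

Choose $T>5$ so large that $\theta=T/(3\rho'(T-5))<1$. Comparing (22) and (23) gives $D+1/n\ge2c\,\sigma^{2\theta}$ for a constant $c>0$. For large $n$, this implies $D\ge c\,\sigma^{2\theta}$. ∎
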